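# The Parallel Depth of the Kernel Recursive Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Kernel Recursive Least Squares (KRLS) algorithm has to process its samples one at a time. The only obstacle to running it in parallel is the dictionary chosen by its approximate linear dependence (ALD) test. For pairwise selection rules, random ordering of the data is known to remove this obstacle. We show that for ALD it does not. With the Gaussian kernel, $t$ IID samples and any fixed rational threshold $\nu\in(0,1)$, even estimating the dictionary size within a factor $t^c$ is P-hard. Drawing the threshold at random leaves the problem hard for comparator circuits. However, if each sample receives its own threshold, lowered by a random relative amount of order $\varepsilon$, then a simple iteration reproduces the sequential run exactly in $O(\log^2 t/(\varepsilon\nu))$ parallel rounds, with high probability. This holds for every kernel bounded by one and every input distribution, and the ALD approximation guarantee is retained. A special case gives an exact parallel sampler for randomly pivoted Cholesky.

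**Keywords:** kernel methods, on-line sparsification, parallel algorithms, P-completeness, randomly pivoted Cholesky

## 1 Introduction

The KRLS algorithm of Engel, Mannor and Meir [8] is a standard tool for on-line non-linear regression. It receives samples $(\mathbf x_1,y_1),\dots,(\mathbf x_t,y_t)$ and uses a kernel $k(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$. We assume that $\phi$ is a measurable map into a separable Hilbert space and that $k(\mathbf x,\mathbf x)\le1$. For a set $S$ of indices, let

$$\delta_i(S)=\operatorname{dist}^2\big(\phi(\mathbf x_i),\ \operatorname{span}\{\phi(\mathbf x_j):j\in S,\ j<i\}\big).\tag{1.1}$$

The regressor is supported on a dictionary $\mathcal D$, and the ALD test puts $i$ in $\mathcal D$ exactly when $\delta_i(\mathcal D)>\nu$. (In [8] the first sample is admitted untested, which makes no difference when $k(\mathbf x,\mathbf x)=1>\nu$.) The size and the spectrum of such dictionaries have been studied [15, 21], but to our knowledge their parallel complexity has not.

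Ordinary recursive least squares is sequential only in its implementation. Each iterate solves a linear system, and on recorded data all these systems can be solved at once. The same is true of KRLS once $\mathcal D$ is known. If $\nu=0$, finding $\mathcal D$ is easy too, since rejected samples add nothing to the span. If $\nu>0$, each decision depends on earlier ones. Can this chain of decisions be shortened?

It is natural to hope that randomness will help, and there are three places to put it: (i) in the order of the samples, (ii) in one threshold shared by all samples, and (iii) in a separate threshold for each sample. We call the last of these *dithering*.

Our main contribution is to determine which of these suffice. Under standard complexity assumptions, random order does not (Theorem 4.3), even together with a shared random threshold (Theorem 4.4). A slight dither alone does not either (Proposition 4.1). Random order together with a slight dither does (Theorem 2.2).

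We call an algorithm *fast* if it is a uniform family of randomized circuits of polynomial size and polylogarithmic depth. The problems decided by fast algorithms with bounded error form the class BPNC, whose deterministic counterpart is NC.

## 2 Parallel Sparsification

Our approach is to guess the whole dictionary, test every sample against the guess, and use the outcomes as the next guess. One wrong entry changes the span by at most one direction. We show that no direction outside the current span can influence many dithered decisions, so that errors die out quickly.

Section 2.1 describes the procedure and Section 2.2 bounds its number of rounds. Section 2.3 applies the bound to randomly pivoted Cholesky, and Section 2.4 discusses related work.

### 2.1 The Parallel Procedure

Given positive thresholds $\nu_1,\dots,\nu_t$, define

$$F(S)=\{i:\delta_i(S)>\nu_i\},\qquad S^0=\emptyset,\qquad S^{r+1}=F(S^r).\tag{2.2}$$

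Whether $i\in F(S)$ depends only on $S\cap[1,i)$. Hence the sequential dictionary $\mathcal D$ is the unique fixed point of $F$. Once an iterate agrees with $\mathcal D$ on an initial segment, all later iterates do, and $S^t=\mathcal D$. Note also that $F$ reverses inclusions.

One application of $F$ is a *round*, that is, a batch of distance computations that can be performed simultaneously.

For $\nu,\varepsilon\in(0,1]$, the *dithered ALD test* uses

$$\nu_i=\nu\,U_i^{\varepsilon},\tag{2.3}$$

where the $U_i$ are independent, uniform on $(0,1)$, and independent of the data. They are drawn once and reused in every round.

Since $\nu_i\le\nu$, every sample is still represented with squared error at most $\nu$. The kernel approximation and PCA bounds of [8, Proposition 2.3 and Theorem 2.4] therefore remain valid. Moreover, if $\varepsilon=\alpha/\log(t/\eta)$, then with probability at least $1-\eta$ all thresholds lie in $[e^{-\alpha}\nu,\nu]$. On that event the size bound of [8, Proposition 2.2] holds with $e^{-\alpha}\nu$ in place of $\nu$.

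### 2.2 Properties of the Dithered Test

We say that the data are in *random order* if they are IID, or are a uniformly random permutation of a fixed list. Let $\mathcal F_i$ record the first $i$ samples and thresholds. In both cases the law of $\mathbf x_i$ given $\mathcal F_{i-1}$ has the form $\omega_i\mu_i$, where $\omega_i$ is a deterministic number and $\mu_1\ge\mu_2\ge\cdots$ are measures:

- For IID data, $\omega_i=1$ and $\mu_i$ is the common law.
- For a permutation, $\omega_i=1/(t-i+1)$ and $\mu_i$ counts the unseen entries.

Put $H_i=\omega_1+\dots+\omega_i$. In both cases $H_t/H_1\le t^2$.

A sample with squared residual $\delta$ is admitted with probability $p(\delta)=\min\{1,(\delta/\nu)^{1/\varepsilon}\}$. Let $\psi(\delta)=\min\{1,(\delta/\nu)^{1/\varepsilon-1}\}$, with $\psi\equiv1$ if $\varepsilon=1$. The function $\psi$ is non-decreasing, and for $0\le\delta'\le\delta\le1$,

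$$p(\delta)\ge\delta\,\psi(\delta),\qquad p(\delta)-p(\delta')\le\frac{\psi(\delta)}{\varepsilon\nu}(\delta-\delta').\tag{2.4}$$

The first inequality is checked separately for $\delta\le\nu$ and $\delta\ge\nu$. The second follows from $p'\le\psi/(\varepsilon\nu)$.

Let $\mathbf Q_i$ be the projection onto the orthogonal complement of $\operatorname{span}\{\phi(\mathbf x_j):j\in\mathcal D,\ j<i\}$. Define the $\mathcal F_{i-1}$-measurable quantities

$$d_i(\mathbf x)=\|\mathbf Q_i\phi(\mathbf x)\|^2,\qquad \boldsymbol\Sigma_i=\int\psi(d_i(\mathbf x))\,\phi(\mathbf x)\phi(\mathbf x)^\top d\mu_i(\mathbf x),\qquad \mathbf T_i=\mathbf Q_i\boldsymbol\Sigma_i\mathbf Q_i .$$

The operators $\boldsymbol\Sigma_i$ decrease with $i$. We first show that $\mathbf T_i$ is small.

**Lemma 2.1.** *Assume that the data are in random order and the thresholds are given by (2.3). With probability at least $1-\eta/2$, every $i\le t$ satisfies $H_i\|\mathbf T_i\|\le\lambda$, where $\lambda=2\log(9t/\eta)$.*

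**Proof** The operator $\mathbf Z_i=\mathbf Q_i-\mathbf Q_{i+1}$ is zero if $i$ is rejected, and otherwise projects onto $\mathbf Q_i\phi(\mathbf x_i)$. By (2.4),

$$\mathbf E[\mathbf Z_i\mid\mathcal F_{i-1}]=\omega_i\int_{d_i>0}\frac{p(d_i)}{d_i}\,\mathbf Q_i\phi\phi^\top\mathbf Q_i\,d\mu_i\ \succeq\ \omega_i\mathbf T_i .$$

Let $\gamma=1-e^{-1}$ and $\mathbf Y_i=\sum_{s\le i}(\gamma\omega_s\mathbf T_s-\mathbf Z_s)$. Suppose first that the dimension is finite. Since $e^{-z}\le1-\gamma z$ on $[0,1]$,

$$\log\mathbf E[e^{-\mathbf Z_i}\mid\mathcal F_{i-1}]\preceq\mathbf E[e^{-\mathbf Z_i}\mid\mathcal F_{i-1}]-\mathbf I\preceq-\gamma\omega_i\mathbf T_i .$$

We quote the following consequence of Lieb's theorem [22, Corollary 3.3]. For a fixed symmetric matrix $\mathbf B$ and a random symmetric matrix $\mathbf X$,

$$\mathbf E\operatorname{Tr}e^{\mathbf B+\mathbf X}\le\operatorname{Tr}\exp(\mathbf B+\log\mathbf Ee^{\mathbf X}).$$

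Together with monotonicity of the trace exponential, it shows that $G_i=t+\operatorname{Tr}(e^{\mathbf Y_i}-\mathbf I)$ is a supermartingale with $G_0=t$.

The matrix $\mathbf Y_i$ has at most $t$ negative eigenvalues, so $G_i\ge\max\{0,e^{\lambda_{\max}(\mathbf Y_i)}-1\}$. By the maximal inequality, with probability at least $1-\eta/2$,

$$\mathbf Y_i\preceq\log(1+2t/\eta)\,\mathbf I\quad\text{for all }i\le t.\tag{2.5}$$

In infinite dimension, apply the same argument to the compressions of $\mathbf Z_s$ and $\mathbf T_s$ to the first $N$ vectors of an orthonormal basis. The resulting events decrease with $N$, and their intersection is (2.5).

Finally, $\sum_s\mathbf Z_s\preceq\mathbf I$, and $\mathbf Q_i\mathbf T_s\mathbf Q_i=\mathbf Q_i\boldsymbol\Sigma_s\mathbf Q_i\succeq\mathbf T_i$ for $s\le i$. Multiplying (2.5) on both sides by $\mathbf Q_i$ gives

$$\gamma H_i\|\mathbf T_i\|\le1+\log(1+2t/\eta)\le\log(9t/\eta).$$

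The claim follows because $\gamma>1/2$. ▮

**Theorem 2.2.** *Assume that (i) the data are in random order and (ii) the thresholds are given by (2.3). For every $\eta\in(0,1)$, with probability at least $1-\eta$, the iteration (2.2) reaches $\mathcal D$ within*

$$\frac{16}{\varepsilon\nu}\,(1+2\log_2t)\,\log\frac{9t}{\eta}$$

*rounds.*

**Proof** Group the indices into blocks according to the value of $\lfloor\log_2(H_i/H_1)\rfloor$. There are at most $1+2\log_2t$ blocks. Fix a block $B$ with first index $a$. Then $\sum_{i\in B\setminus\{a\}}\omega_i\le H_a$.

Let $D=\mathcal D\cap[1,a)$, and consider the iteration inside the block,

$$V^0=\emptyset,\qquad V^{r+1}=F_B(V^r),\qquad F_B(V)=F(D\cup V)\cap B .$$

Since $V^0\subseteq V^1$ and $F_B$ reverses inclusions, consecutive iterates are nested. Let $\Delta^r$ be the symmetric difference of $V^r$ and $V^{r+1}$.

Fix $r\ge1$ and $i\in B$. The sets $D\cup(V^{r-1}\cap[1,i))$ and $D\cup(V^r\cap[1,i))$ are nested and $\mathcal F_{i-1}$-measurable. The projections onto their spans therefore differ by a projection $\boldsymbol\Pi$ satisfying

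$$\boldsymbol\Pi\preceq\mathbf Q_a,\qquad\operatorname{rank}\boldsymbol\Pi\le|\Delta^{r-1}\cap[1,i)|.$$

The squared distances from $\phi(\mathbf x)$ to these two spans are at most $d_a(\mathbf x)$, and they differ by $\|\boldsymbol\Pi\phi(\mathbf x)\|^2$. We have $i\in\Delta^r$ exactly when $\nu_i$ separates the two squared distances of $\phi(\mathbf x_i)$. By (2.4) and $\mu_i\le\mu_a$,

$$\Pr(i\in\Delta^r\mid\mathcal F_{i-1})\le\frac{\omega_i}{\varepsilon\nu}\operatorname{Tr}(\boldsymbol\Pi\mathbf T_a)\le\frac{\omega_i\|\mathbf T_a\|}{\varepsilon\nu}\,|\Delta^{r-1}\cap[1,i)| .$$

Taking expectations given $\mathcal F_{a-1}$ and iterating in $r$, we obtain

$$\mathbf E\big[|\Delta^r|\ \big|\ \mathcal F_{a-1}\big]\le\Big(\frac{\|\mathbf T_a\|}{\varepsilon\nu}\Big)^r\sum_{i_0<\dots<i_r\text{ in }B}\omega_{i_1}\cdots\omega_{i_r}\le\frac{|B|}{r!}\Big(\frac{H_a\|\mathbf T_a\|}{\varepsilon\nu}\Big)^r.\tag{2.6}$$

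Take $r=\lceil e^2\lambda/(\varepsilon\nu)\rceil$. On the $\mathcal F_{a-1}$-measurable event $H_a\|\mathbf T_a\|\le\lambda$, the right side of (2.6) is at most $|B|e^{-r}\le|B|\eta/(2t)$. Summing over blocks and using Lemma 2.1, with probability at least $1-\eta$ every block has $\Delta^r=\emptyset$. In that case $V^r=V^{r+1}=\mathcal D\cap B$.

It remains to return to (2.2). Suppose that $S^n$ agrees with $\mathcal D$ before $B$. Then $V^0\subseteq S^{n+1}\cap B\subseteq V^1$. Applying $F_B$ a further $r$ times places $S^{n+r+1}\cap B$ between $V^r$ and $V^{r+1}$. Each block thus costs at most $r+1\le16\log(9t/\eta)/(\varepsilon\nu)$ rounds. ▮

The bound involves neither the input dimension, the spectrum of the kernel, nor the conditioning of the dictionary.

### 2.3 Dithered Sparsification as Randomly Pivoted Cholesky

Randomly pivoted Cholesky [5] starts from a positive semi-definite $n\times n$ matrix $\mathbf K$. It repeatedly draws a pivot with probability proportional to the current diagonal and passes to the Schur complement. Its implementation by rejection sampling [9, 10] is the dithered test with $\nu=\varepsilon=1$, so Theorem 2.2 applies.

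**Corollary 2.3.** *Let $\mathbf K$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $m\le\operatorname{rank}\mathbf K$, and put $\rho=\sum_{j\ge m}\lambda_j/\operatorname{Tr}\mathbf K$. The first $m$ pivots can be sampled, with exactly their sequential law, in an expected $O(\log^2(2m)\log(2/\rho))$ rounds of $O(n)$ distance computations each.*

**Proof** We work in stages. Let $\mathbf R$ be the Schur complement at the start of a stage, and compute its diagonal in one round. Draw $4m$ IID indices with probabilities $R_{jj}/\operatorname{Tr}\mathbf R$. Run (2.2) on them until it stops changing, with $\nu=\varepsilon=1$ and kernel $R_{ij}/\sqrt{R_{ii}R_{jj}}$. Append the admitted indices to the list of pivots, and stop once there are $m$.

Consider the sequential run that this iteration reproduces. If its current Schur complement is $\mathbf R'$, the next proposal equals $j$ and is admitted with probability $R'_{jj}/\operatorname{Tr}\mathbf R$. The pivots therefore have the required law.

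While $\operatorname{Tr}\mathbf R'\ge\frac12\operatorname{Tr}\mathbf R$, each proposal is admitted with probability at least $1/2$. By comparison with a binomial variable, a stage either finishes or halves the trace with probability at least $1/2$. With fewer than $m$ pivots the trace is at least $\rho\operatorname{Tr}\mathbf K$. The expected number of stages is thus at most $2+2\log_2(1/\rho)$.

Given the past, each stage takes $O(\log^2(2m))$ rounds in expectation. This follows from Theorem 2.2 with $\eta=1/(4m)$ and the deterministic bound $S^{4m}=\mathcal D$. ▮

### 2.4 Comparison to Other Parallel Schemes

The coherence criterion [20] rejects a sample when its kernel value with some single dictionary member is too large. Its dictionary is the greedy maximal independent set of a graph. In random order this set can be found in $O(\log^2t)$ rounds, as shown by Blelloch, Fineman and Shun [4], and in fact in $O(\log t)$ rounds [11]. We borrow the geometrically growing blocks from [4]. Lemma 2.1 takes the place of their bound on the remaining degrees. Its proof uses the trace exponential method [22], with the dimension removed in the spirit of [18].

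Iterating to a fixed point with frozen randomness has been used to parallelize single-site dynamics [16] and other samplers [1, 2]. Random thresholds were used in [12] to keep a parallel simulation close to a centralized matching algorithm. Admitting a vector with probability proportional to its squared residual, our case $\varepsilon=1$, appears in [3].

For a projection matrix, randomly pivoted Cholesky samples a determinantal point process, for which fast approximate samplers are known [2]. For general matrices, the closest work is the accelerated algorithm of Epperly, Tropp and Webber [10]. The stages in Corollary 2.3 are theirs, but they examine the proposals within each stage sequentially. Theorem 2.2 removes that inner loop.

On the negative side, greedy independent set [19] and Gaussian elimination with pivoting [23] are P-complete. Those reductions control the order in which decisions are made, and IID sampling takes this control away.

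## 3 The Parallel Kernel RLS Algorithm

Let $\tilde{\mathbf K}_i$ be the Gram matrix of $\mathcal D\cap[1,i]$. Let row $j$ of $\mathbf A_i$ contain the coefficients of the projection of $\phi(\mathbf x_j)$ on the dictionary $\mathcal D\cap[1,j]$, padded with zeros. By [8, Section 3], the KRLS recursions produce

$$\tilde{\boldsymbol\alpha}_i=\tilde{\mathbf K}_i^{-1}(\mathbf A_i^\top\mathbf A_i)^{-1}\mathbf A_i^\top(y_1,\dots,y_i)^\top.\tag{3.7}$$

This leads to the algorithm in Table 1.

**Table 1:** Parallel KRLS. Depth counts arithmetic operations and comparisons, with the Gram matrix given and polynomially many processors.

| Step | Depth |
|---|---|
| 1. Draw the thresholds (2.3) and set $S=\emptyset$ | $O(1)$ |
| 2. Replace $S$ by $F(S)$ until it stops changing | $O(\log^2t)$ per round |
| 3. Compute all rows of $\mathbf A_t$ | $O(\log^2t)$ |
| 4. Compute (3.7) for all $i$ | $O(\log^2t)$ |

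The depths follow from Csanky's algorithms for inverses and characteristic polynomials [7]. An intermediate set $S$ may be linearly dependent, but this causes no difficulty. With $J=S\cap[1,i)$,

$$\delta_i(S)=\lim_{z\downarrow0}\frac{\det(\mathbf K_{J\cup\{i\}}+z\mathbf I)}{\det(\mathbf K_J+z\mathbf I)},$$

which is a ratio of coefficients of two characteristic polynomials.

By Theorem 2.2, for data in random order, all $t$ iterates of dithered KRLS are obtained in depth $O(\log^4t/(\varepsilon\nu))$ with probability at least $1-1/t$. The output is always exact, and only the running time is random.

## 4 Hardness Results

We now show that neither assumption of Theorem 2.2 can be dropped. The case of arbitrary order is simple.

**Proposition 4.1.** *Fix a rational $\nu\in(0,0.9]$. For data in arbitrary order, computing the dictionary is P-hard, however the thresholds are chosen in $[0.98\nu,\nu]$.*

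**Proof** Finding the greedy maximal independent set is P-complete for graphs of maximum degree three [19]. If $\mathbf G$ is the adjacency matrix, use the positive definite Gram matrix $\frac{33\nu}{32}\mathbf I+\frac\nu4\mathbf G$. A vertex with no admitted neighbor has squared residual $33\nu/32>\nu$. Any other vertex has squared residual at most $33\nu/32-2\nu/33<0.98\nu$. ▮

With probability at least $1-1/t$, this covers the dither $\varepsilon=1/(100\log t)$. The rest of the section concerns IID data and the Gaussian kernel $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$.

### 4.1 Clocks from Random Data

The arrival time of a single point is unpredictable, but the fraction of a large class that has arrived is a reliable clock. We use such classes to schedule a computation.

A *network* on $q$ classes consists of a symmetric matrix $(C_{ij})$ with zero diagonal, whose entries are squares of rationals, together with rational *capacities* $\theta_j\ge0$ and *scales* $\Gamma_j>0$. We require $\max(\theta_j,\sum_iC_{ij})\le\Gamma_j$.

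Informally, class $j$ enters the dictionary at unit speed until the time $\tau_j$ at which $\sum_iC_{ij}\min(\tau_j,\tau_i)=\theta_j$. The next lemma makes this precise.

**Lemma 4.2.** *Let a network with all $\Gamma_j\le1$ be given, and let $\nu\in(0,1)$ and $\beta\in(0,1/10]$ be rational. Put*

$$M=\lceil q/\beta\rceil^3,\quad n=qM,\quad t=Mn^2,\quad\kappa=\frac{\beta\nu(1-\nu)}{8n},\quad\zeta=\frac{M\kappa^2}{\nu},\quad w=\frac{\beta\zeta}{4}\min_j\Gamma_j .$$

*There is a distribution on $n+1$ points of $\mathbb R^n$, consisting of an anchor and $q$ classes of $M$ points, whose Gaussian Gram matrix is rational and computable in NC (with $1/\beta$ polynomially bounded). With probability at least $0.99$ over $t$ IID samples, the following holds for all thresholds in $[\nu-w,\nu+w]$. There are numbers $0\le\tau_j^-\le\tau_j^+\le1$ such that the fraction of class $j$ in the final dictionary lies in $[\tau_j^--\beta,\tau_j^++\beta]$, and*

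$$\sum_iC_{ij}\min(\tau_j^-,\tau_i^+)\ge\theta_j-3\beta\Gamma_j\quad\text{whenever }\tau_j^-<1,\tag{4.8}$$

$$\sum_iC_{ij}\min(\tau_j^+,\tau_i^-)\le\theta_j+3\beta\Gamma_j .\tag{4.9}$$

**Proof** *The points.* By approximating square roots, choose rational $c_j\in(0,1)$ with

$$|1-c_j^2-\nu-\zeta\theta_j|\le\beta\zeta\Gamma_j/4 .$$

Let the Gram matrix have unit diagonal. Its entry between the anchor and a point of class $j$ is $c_j$. Its entry between distinct points of classes $i$ and $j$ is $c_ic_j+\kappa\sqrt{C_{ij}}$.

Eliminating the anchor leaves a Schur complement $\nu\mathbf I+\mathbf N$, where $\mathbf N$ has diagonal entries $1-c_j^2-\nu$ and off-diagonal entries $\kappa\sqrt{C_{ij}}$. Since $2\zeta\le\kappa$, all entries of $\mathbf N$ have modulus at most $\kappa$. Hence $\|\mathbf N\|\le n\kappa\le\beta\nu/8$.

To realize this matrix with the Gaussian kernel, put the anchor at the origin. The other points must then satisfy

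$$\|\mathbf x\|^2=-\log c_j^2,\qquad\langle\mathbf x,\mathbf x'\rangle=\log\big(1+\kappa\sqrt{C_{ij}}/(c_ic_j)\big).$$

The prescribed squared norms are at least $\nu/2$. Since $c_j^2\ge(1-\nu)/2$, the prescribed off-diagonal inner products have row sums at most $2n\kappa/(1-\nu)<\nu/2$. Such points therefore exist by diagonal dominance.

*The stream.* Give the anchor probability $1-1/M$ and every other point probability $1/(Mn)$. Define the *time* of a step to be the number of distinct non-anchor points seen so far, divided by $n$. We require three events:

1. The first sample is the anchor.
2. Every point appears.
3. At each step, the fraction of each class seen so far is within $\beta$ of the time.

The first two fail with probabilities at most $1/M$ and $ne^{-n}$. First appearances follow a uniformly random permutation. By Hoeffding's bound $2e^{-2M\beta^2}$ for a sample of size $M$ without replacement [14], the third fails with probability at most $2qne^{-2M\beta^2}\le1/M$. Since $M\ge1000$, the total is below $0.01$.

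*The test.* Let $f_i$ be the fraction of class $i$ currently admitted, and call $\Lambda_j=\sum_iC_{ij}f_i\le\Gamma_j$ the *load* of class $j$. Let $S$ be the admitted non-anchor points. A point of class $j$ outside $S$ has squared residual

$$\delta=1-c_j^2-\mathbf b^\top(\nu\mathbf I+\mathbf N_S)^{-1}\mathbf b ,$$

where $\mathbf b$ is its column of $\mathbf N$ restricted to $S$. We have $\|\mathbf b\|^2=\nu\zeta\Lambda_j$ and $\|(\nu\mathbf I+\mathbf N_S)^{-1}-\nu^{-1}\mathbf I\|\le\beta/(7\nu)$. Therefore

$$|\delta-\nu-\zeta(\theta_j-\Lambda_j)|\le(\tfrac14+\tfrac17)\beta\zeta\Gamma_j .$$

By the choice of $w$, the point is admitted if $\Lambda_j\le\theta_j-\beta\Gamma_j$ and rejected if $\Lambda_j\ge\theta_j+\beta\Gamma_j$. Repetitions of admitted points are always rejected.

*The times.* Let $\tau_j^-$ be the time of the first step after which $\Lambda_j>\theta_j-\beta\Gamma_j$. Let $\tau_j^+$ be the time of the first step after which $\Lambda_j\ge\theta_j+\beta\Gamma_j$. If there is no such step, use the last one, whose time is $1$. Loads never decrease, so after a step with time $s$,

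$$\min(s,\tau_i^-)-\beta\le f_i\le\min(s,\tau_i^+)+\beta .$$

Taking $s=1$ bounds the final fractions. The upper bound, at the step defining $\tau_j^-$, gives (4.8). One admission raises $\Lambda_j$ by at most $\Gamma_j/M\le\beta\Gamma_j$, so $\Lambda_j\le\theta_j+2\beta\Gamma_j$ at the step defining $\tau_j^+$. The lower bound at that step gives (4.9). ▮

The inequalities (4.8) and (4.9) are unchanged when $C$, $\theta$ and $\Gamma$ are divided by a common square. We may therefore describe networks without normalizing their scales.

### 4.2 A Fixed Threshold

Kernel interactions are symmetric, while the wires of a circuit have a direction. We obtain a direction by letting the couplings decrease from layer to layer. Truth values are encoded by early and late stopping times, and a concave schedule prevents errors from accumulating.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following holds for every rational $\nu\in(0,1)$. Suppose that a fast algorithm, given the Gaussian Gram matrix of $t$ IID samples, estimates the size of the ALD dictionary within a factor $t^c$ with probability at least $3/4$, for every finitely supported distribution with rational kernel values. Then $\mathrm P\subseteq\mathrm{BPNC}$.*

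**Proof** Consider circuits with $g$ nodes in layers $0,\dots,L$, with the output in layer $L$. Each node is either the constant $1$ or the NAND of two distinct nodes of the preceding layer.

Evaluating these circuits is P-hard, by reduction from the monotone circuit value problem [13]. Indeed, with nodes duplicated, two such layers can compute constants, copies, ANDs and ORs. It suffices to repeat the monotone circuit as many times as it has gates, with each repetition reading from the previous one.

Use one class per node, and add $g^2$ *probe* classes in layer $L+1$, each wired only to the output. Put

$$q=g+g^2,\quad h=\frac1{4g^3},\quad\beta=\frac h{20},\quad\xi=(\beta/q)^2,\quad s_\ell=\frac1{2g}-h(L+1-\ell)^2 .$$

Then $s_\ell>0$, $s_{L+1}-s_L=h$, and $2s_\ell-s_{\ell-1}=s_{\ell+1}+2h$.

A wire entering layer $\ell$ has coupling $\xi^\ell$, and all other couplings vanish. A class in layer $\ell$ has scale $3\xi^\ell$. Its capacity is $3\xi^\ell$ for a constant, $2s_\ell\xi^\ell$ for a NAND, and $s_\ell\xi^\ell$ for a probe. Its outgoing wires have total coupling at most $q\xi^{\ell+1}\le\beta\xi^\ell$.

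Apply Lemma 4.2. We claim that every circuit node $j$ in layer $\ell$ satisfies

$$\text{value }0\ \Rightarrow\ \tau_j^+\le s_\ell+5\beta,\qquad\text{value }1\ \Rightarrow\ \tau_j^-\ge s_{\ell+1}+h.\tag{4.10}$$

For a constant, the inequality in (4.8) cannot hold, so $\tau_j^-=1$. For a NAND with inputs $a$ and $b$, dividing (4.8) and (4.9) by $\xi^\ell$ gives

$$\tau_j^-=1\quad\text{or}\quad\min(\tau_j^-,\tau_a^+)+\min(\tau_j^-,\tau_b^+)\ge2s_\ell-10\beta,$$

$$\min(\tau_j^+,\tau_a^-)+\min(\tau_j^+,\tau_b^-)\le2s_\ell+9\beta .$$

We argue by induction on $\ell$.

*Case 1: both inputs have value 1.* Then $\tau_a^-,\tau_b^-\ge s_\ell+20\beta$, so the second inequality forces $\tau_j^+\le s_\ell+5\beta$.

*Case 2: an input, say $a$, has value 0.* Then $\tau_a^+\le s_{\ell-1}+5\beta$. Hence either $\tau_j^-=1$ or $\tau_j^-\ge2s_\ell-s_{\ell-1}-15\beta\ge s_{\ell+1}+h$.

This proves (4.10).

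If the output is $0$, its $\tau^+$ is at most $s_{L+1}-15\beta$, and (4.8) forces $\tau^-=1$ for every probe. Then $|\mathcal D|\ge g^2M/2$.

If the output is $1$, its $\tau^-$ is at least $s_{L+1}+20\beta$, and (4.9) forces $\tau^+\le s_{L+1}+9\beta$ for every probe. At most a fraction $1/g$ of each probe is then admitted, so $|\mathcal D|\le1+2gM\le3gM$.

The two sizes differ by a factor of at least $g/6$, while $t$ is bounded by a fixed power of $g$. For a small enough $c$ and large $g$, an estimate within a factor $t^c$ determines the output with probability at least $0.74$. The stream can be generated by a fast algorithm, up to negligible sampling error. ▮

### 4.3 A Shared Random Threshold

The preceding construction is tuned to $\nu$ with polynomially many bits of precision. One might expect that drawing $\nu$ at random would make the problem easy. We give a second construction that works for a whole interval of thresholds.

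Given a graph with ordered edges, the *greedy matching* takes each edge whose endpoints are both still unmatched. Deciding whether it covers a given vertex is complete for the comparator circuit class CC [6, 17]. No fast algorithm is known, and CC is conjectured not to be contained in NC.

**Theorem 4.4.** *From an instance of greedy matching one can construct in NC a finitely supported distribution with rational Gaussian Gram matrix, a length $t$, and a number $w_0>0$, where $t$ and $1/w_0$ are polynomially bounded, such that the following holds. For every $\nu\in[\frac14,\frac34]$, with probability at least $0.99$ over $t$ IID samples, the answer can be read from the number of dictionary points in one class, whenever all thresholds are within $w_0$ of $\nu$. The distribution does not depend on $\nu$.*

**Proof** Let the edges be $e_1,\dots,e_L$. Let $\chi_\ell\in\{0,1\}$ indicate that $e_\ell$ is taken, and let $z_v(\ell)\in\{0,1\}$ indicate that $v$ is unmatched after $\ell$ edges. For $e_\ell=\{u,v\}$,

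$$z_v(\ell)=z_v(\ell-1)-\chi_\ell,\qquad\min(z_u(\ell),z_v(\ell))=0.\tag{4.11}$$

*The network.* Use classes $(v,r)$ for all vertices $v$ and $0\le r\le2L+1$, and let $q$ be their number. Those with $r=2L+1$ are *sinks*. Put

$$W=16q^2,\qquad h=\frac1{4L+4},\qquad s_r=(2r+1)h,\qquad\Gamma_j=2W,\qquad\beta=\frac h{6W^2},$$

so that $3\beta\Gamma_j=h/W$.

Couple $(v,r)$ to $(v,r+1)$ with weight $1$. For $e_\ell=\{u,v\}$, couple $(u,2\ell)$ to $(v,2\ell)$ with weight $W$. The capacity of $(v,0)$ is $s_0+h$, and that of a sink is $2W$. Every other $(v,r)$ has capacity $s_{r-1}+s_r$, increased by $Ws_r$ if $r=2\ell$ and $v\in e_\ell$.

Define reference times, equal to $1$ on the sinks and otherwise given by

$$\tau^*_{v,2\ell}=s_{2\ell}+hz_v(\ell)+\frac hW\chi_\ell\mathbf 1_{\{v\in e_\ell\}},\qquad\tau^*_{v,2\ell+1}=s_{2\ell+1}-hz_v(\ell),$$

with $e_0=\emptyset$. Off the sinks these lie in $[s_r-h,s_r+h]\subset[0,1)$, so they are non-decreasing in $r$. Substituting and using (4.11), every non-sink $j$ satisfies

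$$\Big|\sum_iC_{ij}\min(\tau_j^*,\tau_i^*)-\theta_j\Big|\le h/W.\tag{4.12}$$

*Stability.* Apply Lemma 4.2, for now with a known $\nu$. By (4.8), sinks have $\tau^-=\tau^+=1$. Let $a_j=\min(\tau_j^-,\tau_j^*)$ and $b_j=\max(\tau_j^+,\tau_j^*)$. For every non-sink $j$,

$$\sum_iC_{ij}\min(a_j,b_i)\ge\theta_j-h/W,\qquad\sum_iC_{ij}\min(b_j,a_i)\le\theta_j+h/W .$$

The first inequality follows from (4.12) if $a_j=\tau_j^*$, and from (4.8) otherwise. The second follows in the same way from (4.12) or (4.9).

Subtract the two inequalities and sum over all non-sinks $j$. The expression $C_{ij}[\min(b_j,a_i)-\min(a_j,b_i)]$ is antisymmetric in $i$ and $j$, so all terms between non-sinks cancel. The terms involving sinks remain, and give

$$\sum_v(b_{v,2L}-a_{v,2L})\le2qh/W\le h/8 .$$

The admitted fraction of class $(v,2L)$ is therefore within $h/8+\beta+h/W<h/2$ of $s_{2L}+hz_v(L)$. This determines $z_v(L)$.

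*Removing the dependence on $\nu$.* All scales are equal. Hence the width $w$ in Lemma 4.2 is at least some inverse polynomial $2w_0$, uniformly over $\nu\in[\frac14,\frac34]$.

Build one copy of the construction for each point of a grid of spacing $w_0$ in this interval. Let the copies share the anchor and lie in mutually orthogonal subspaces. After the anchor is eliminated, the Gram matrix is block diagonal, so the copies do not interact.

Divide the non-anchor probability equally among the copies, and multiply $t$ by their number. The proof of Lemma 4.2 then applies to the copy whose grid point is nearest to $\nu$, with time measured by the points of that copy. ▮

Unless $\mathrm{CC}\subseteq\mathrm{BPNC}$, Theorem 4.4 has two consequences. First, no fast algorithm computes the dictionary on all IID sources when one shared threshold is drawn from $[\frac14,\frac34]$, whatever its distribution. Second, no algorithm of polynomial size computes the dithered dictionary in depth polylogarithmic in $t/\varepsilon$. Indeed, for $\varepsilon=w_0/(2\log t)$, all thresholds (2.3) lie within $w_0$ of $\nu$ with probability at least $1-1/t$.

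## 5 Discussion and Conclusion

We have shown that KRLS can be inherently sequential even on IID data, and that a small independent perturbation of each threshold makes it parallel.

The closest earlier results are those on greedy independent sets [4, 11], where random order is enough. The difference lies in the cause of a rejection. Under a pairwise rule one dictionary member is responsible for it. Under ALD a rejection can result from many weak interactions, whose sum is predictable enough to serve as a clock. Dithering limits how precisely this clock can be read.

The results have limitations. The hard distributions are specially constructed and high-dimensional, so they leave open the case of the Gaussian kernel in a fixed dimension. Theorem 2.2 counts rounds in exact arithmetic, and the polylogarithmic-depth implementation uses more total work than the $O(t|\mathcal D|^2)$ of the sequential algorithm. We report no experiments and make no claim about practical speed.

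It would be interesting to know whether $\log^2t$ can be reduced to $\log t$, as it can for independent sets, and to find the correct powers of $1/\varepsilon$ and $1/\nu$. Another direction is to extend Theorem 2.2 to the overlapping input windows used in time series prediction.
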